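# What Can Tied Hilbert Modes Represent? Exact Interpolation on Every Band and an Error Floor Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Filtering Operator (SFO) expands convolution kernels in the eigenvectors of the Hilbert matrix. In $M$ dimensions it uses the same eigenvector on every axis, keeping $L$ of the $L^M$ tensor products. We ask what this *tied-index* layer can represent. On a finite frequency band, it loses nothing beyond the forced symmetry between axes. If the band has $R$ orbits under permutations of the axes, then on every sufficiently fine grid the first $R$ tied modes reproduce every symmetric multiplier exactly, and fewer modes cannot. The proof shows that the limiting Fourier coefficients of the modes are algebraically independent functions of the eigenvalue. On broadband inputs the answer reverses. Tied kernels solve a discrete wave equation, which forces a resolution-independent error for Poisson, fractional, heat and short-time wave kernels, however many modes are used.

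## 1 Introduction

A neural operator learns the map from the data of a partial differential equation (PDE) to its solution. Its integral layers carry information across the domain, and the basis used for their kernels determines which interactions a layer can express.

SFO, introduced by Koren, Moschopoulos, Radinsky and Hazan [1], uses the eigenvectors $\phi_l$ of the Hilbert matrix, called the Universal Spectral Basis (USB). Its approximation theorem is one-dimensional. For shallow water and Maxwell's equations, it uses the tied modes $\phi_l(x_1)\cdots\phi_l(x_M)$, and an ablation finds no benefit from the full tensor product.

This is surprising, because tying can destroy a good basis. Tied Fourier modes, for example, act only on frequencies with $|k_1|=\dots=|k_M|$. We therefore ask: **which operators can tied Hilbert modes represent, and how many modes does it take?**

Our contributions are:

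1. We determine the exact number of tied modes needed on every finite band, in every dimension, on all sufficiently fine grids. For $|k|_\infty\le K$ it is $\binom{2K+M}{M}$.
2. For $M\ge2$, we prove an error floor on broadband inputs for every nonlocal kernel that is smooth away from the origin.
3. We show that matching such a kernel up to frequency $K$ forces a nearly exponential operator norm.
4. We show that the best tied approximation to any fixed $L^2$ kernel tends to zero under grid refinement when $M\ge2$.

## 2 Related Work

**Spectral Filtering.** Hazan, Singh and Zhang [2] approximate geometric sequences by leading Hankel eigenvectors, using the eigenvalue decay bounds of [3]. The theorem of [1] applies this to three-point stencils. Song, Chen and Wang [4] use the sign changes of such filters to bound their realizations by positive poles. These results concern a single axis.

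**Operator Expressivity.** The Fourier Neural Operator [5] fits a band by construction, with a weight for each frequency. Sulskis and Ravi [6] compare Fourier and Hartley layers through the multipliers that each can represent. Universality theorems such as [7] use the nonlinear parts of the network and do not describe the span of its kernels.

**The Hilbert Matrix.** Sawyer [8] found the commuting tridiagonal matrix on which our proofs rest (see also [9]). The infinite Hilbert matrix has continuous spectrum and is diagonalized by Legendre functions, by work of Magnus and Rosenblum; see [10]. Extreme eigenvalues of its finite sections are treated in [11].

**Classical Tools.** We use Siegel's theorem on Bessel values [12]. The observation that diagonal eigenfunction expansions solve a hyperbolic equation underlies the generalized translations of Delsarte and Levitan [13].

We know of no earlier interpolation theorem or lower bound for tied Hilbert modes.

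## 3 Background

### 3.1 Universal Spectral Basis

Let $H=(1/(r+s+1))_{0\le r,s<n}$ have eigenvalues $\sigma_1>\dots>\sigma_n>0$ and real unit eigenvectors $\phi_l$. Identify the index $r$ with the point $r/n$. On the resulting grid in the unit torus $\mathbb T^M$, write

$$\langle u,v\rangle_n=n^{-M}\sum_x u(x)\overline{v(x)},\qquad e_k(x)=e^{2\pi ik\cdot x},\qquad \hat u(k)=\langle u,e_k\rangle_n .$$

The vectors $\psi_l=\sqrt n\,\phi_l$ are orthonormal in the one-dimensional version of this inner product.

### 3.2 The Commuting Operator

Put $c_r=r^2(1-r^2/n^2)$ and $V_r=2r(r+1)/n^2$, so that $c_0=c_n=0$. Sawyer [8] showed that the symmetric matrix

$$(Su)_r=c_r(u_r-u_{r-1})-c_{r+1}(u_{r+1}-u_r)+V_ru_r$$

commutes with $H$. Since $H$ is totally positive, $\phi_l$ has $l-1$ sign changes. Sturm oscillation then gives $S\phi_l=\lambda_l\phi_l$ with $\lambda_1<\dots<\lambda_n$.

By Taylor's theorem, uniformly on the grid,

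$$Sg=Dg+O\big(\|g\|_{C^3[0,1]}/n\big),\qquad Dg:=-\big(x^2(1-x^2)g'\big)'+2x^2g. \tag{1}$$

## 4 The Tied-Index Layer

**Kernel.** As in [1], the layer $\mathcal K_\theta$ is circular convolution with $\kappa_\theta=\sum_{l\le L}\theta_l\psi_l^{\otimes M}$, where $\theta_l\in\mathbb R$. Its Fourier multiplier is

$$\hat\kappa_\theta(k)=\sum_{l=1}^L\theta_l\prod_{m=1}^M\hat\psi_l(k_m). \tag{2}$$

**Bands.** A *band* is a finite set $\Lambda\subset\mathbb Z^M$ invariant under negation and coordinate permutations. A target $\tau:\Lambda\to\mathbb C$ is *admissible* if it is permutation invariant and $\tau(-k)=\overline{\tau(k)}$. Every multiplier of the form (2) is admissible.

**Error.** Let $G$ be a real distribution on $\mathbb T^M$, and let $\Omega_n=\mathbb Z^M\cap(-n/2,n/2]^M$. For inputs with power spectrum $w\ge0$, the least mean squared error using all $n$ tied modes is

$$\mathcal E_n(G,w)=\min_{\theta\in\mathbb R^n}\sum_{k\in\Omega_n}w(k)\,|\hat\kappa_\theta(k)-\hat G(k)|^2 .$$

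## 5 Results

Table 1 shows the three regimes for the heat kernel. The general statements and their proofs are in Appendices A and B.

*Table 1: Best error of a tied-index layer for $M\ge2$ and large $n$.*

| Input spectrum | Modes | Error | Theorem |
|---|---|---|---|
| Supported on a band with $R$ orbits | First $R$ | Exactly zero | A.1 |
| Power law, such as Matérn | All $n$ | At least a positive constant | B.1(a) |
| White noise | All $n$ | Tends to that of the zero operator | B.1(c) |

**Optimal mode count.** Admissible targets form a real space of dimension $R$. That $R$ *generic* tensor powers span this space is classical. The leading Hilbert modes are far from generic: their restrictions to a fixed band become parallel as $n\to\infty$ (Lemmas A.2 and A.3). They nevertheless attain the generic count.

**Cost outside the band.** An exact fit on a wide band forces very large amplification of some frequency outside it (Theorem B.1(b)). Zero error on band-limited data therefore gives no guarantee on rougher inputs.

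**Convergence in $L^2$.** It is noted in [1] that increasing $L$ leads to the best tied approximation in $L^2$. Theorem B.1(c) shows that this approximation itself vanishes as the grid is refined.

## 6 Conclusion

Tied Hilbert modes fit every admissible target on a band with the fewest possible parameters, yet they do not converge to the standard PDE kernels on broadband data.

These results concern one linear integral layer, so they do not give an error floor for the full nonlinear network. The resolution threshold in Theorem A.1 is not explicit, and we make no claim about the particular grids used in [1]. Input spectra with full support and exponential or faster decay remain open.

## A Theory: Exact Interpolation on Bands

### A.1 Main theorem

**Theorem A.1 (Optimal interpolation).** *Let $M\ge1$, and let $\Lambda$ be a band with $R$ permutation orbits. For every $n\ge n_0(\Lambda)$ and every admissible $\tau$, there is a unique $\theta\in\mathbb R^R$ with*

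$$\hat\kappa_\theta(k)=\tau(k)\qquad\text{for all }k\in\Lambda .$$

*It satisfies $\|\theta\|_\infty\le n^{o(1)}\|\tau\|_\infty$. No set of fewer than $R$ modes represents all admissible targets.*

### A.2 Examples

- The box $|k|_\infty\le K$ has $R=\binom{2K+M}{M}$. In two dimensions, the first 15 modes reproduce every real function of the Laplacian on $|k|_\infty\le2$.
- The target may depend on $n$. It can be the inverse of a stable five-point stencil that treats both axes alike.
- For matrix-valued coefficients $\Theta_l$, the theorem applies entrywise.

### A.3 Proof idea

**Step 1: The modes lie near one curve.** After normalization, $\hat\psi_l(k)$ is within $n^{-1/7+o(1)}$ of an explicit function $f_k(\lambda_l)$. The leading $\lambda_l$ approach $1/4$ from above, with gaps much larger than this error.

**Step 2: The curve satisfies no polynomial equation.** At certain negative values of $\lambda$, a relation would give rational polynomials vanishing at $-2\pi i$. They must vanish identically, and rescaling then contradicts Siegel's theorem.

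**Step 3: One-sided sampling loses no rank.** Linearly independent analytic functions have a nonzero interpolation determinant at distinct points just to the right of $1/4$.

### A.4 Setup and Notation

Define polynomials in $\lambda$ by

$$b_0=b_1=1,\qquad b_{j+2}=\frac{\lambda+j(j+1)}{(j+1)(j+2)}\,b_j. \tag{3}$$

For $j\ge1$ this reads $(j+2)b_{j+2}=\big(1+\frac{\lambda}{j(j+1)}\big)jb_j$. Hence, locally uniformly in $\lambda$, we have $jb_j=A+O(1/j)$ for even $j$ and $jb_j=B+O(1/j)$ for odd $j$, where

$$A(\lambda)=\lambda\prod_{j=2,4,\dots}\Big(1+\frac{\lambda}{j(j+1)}\Big),\qquad B(\lambda)=\prod_{j=1,3,\dots}\Big(1+\frac{\lambda}{j(j+1)}\Big).$$

Define the entire functions

$$X(\lambda,z)=\sum_{j\text{ even}}b_j\frac{z^j}{j!},\qquad Y(\lambda,z)=\sum_{j\text{ odd}}b_j\frac{z^j}{j!}.$$

With $\rho=A/B$ and $z_k=-2\pi ik$, put

$$f_k(\lambda)=X(\lambda,z_k)+\rho(\lambda)\,Y(\lambda,z_k),\qquad k\in\mathbb Z .$$

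These functions are meromorphic on $\mathbb C$ and analytic at $1/4$, and $f_0=1$.

### A.5 Lemma 1: The leading eigenvalues cluster slowly from one side

**Lemma A.2.** *Fix $l$. As $n\to\infty$, we have $\lambda_l\to1/4$, and each of*

$$\lambda_l-\tfrac14,\qquad \lambda_{l+1}-\lambda_l,\qquad |\hat\psi_l(0)|$$

*is at least $n^{-o(1)}$.*

*Proof.* **Location.** Let $v_0=1$ and $v_r=\frac{2r}{2r+1}v_{r-1}$. Direct substitution gives

$$\frac{(Sv)_r}{v_r}=\frac{r+2}{4r+6}+\frac{3r^3+8r^2+4r-2}{n^2(4r+6)} .$$

For $n\ge3$, this exceeds $1/4$ for every $r$ and exceeds $1/4+1/25$ at $r=0$. Since $v>0$ and the off-diagonal entries of $S$ are nonpositive, $u^\top Su\ge\sum_r\frac{(Sv)_r}{v_r}u_r^2$ for all real $u$. Thus

$$\lambda_l\ge\tfrac14+\tfrac1{25}\phi_l(0)^2. \tag{4}$$

For the upper bound, take a nonzero $\chi\in C_c^\infty(0,1)$ and set $u_r=r^{-1/2}\chi(\log r/\log n)$, with $u_0=0$. Then $\sum u_r^2\asymp\log n$, $V_r=o(1)$ on the support of $u$, and

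$$r(u_r-u_{r-1})=-u_r/2+O(r^{-1/2}/\log n).$$

Since $u^\top Su=\sum c_r(u_r-u_{r-1})^2+\sum V_ru_r^2$ and $c_r\le r^2$, the Rayleigh quotient is at most $1/4+o(1)$. Applying min-max to $l$ such functions $\chi$ with disjoint supports gives $\lambda_l\to1/4$.

**Transfer matrices.** Write $\lambda=\lambda_l$, and now let $u$ be its eigenvector normalized by $u_0=1$. Put $q_r=c_r(u_r-u_{r-1})$, so that $q_0=q_n=0$. The eigenvalue equation becomes

$$q_{r+1}=q_r-(\lambda-V_r)u_r,\qquad u_{r+1}=u_r+q_{r+1}/c_{r+1},$$

the first for $r\le n-1$ and the second for $r\le n-2$. Hence $y_r=\big((r+1)^{1/2}u_r,\ (r+1)^{-1/2}q_r\big)$ satisfies $y_0=(1,0)$ and $y_{r+1}=T_ry_r$, where $\det T_r=1$ and $\partial_\lambda T_r=O(1/(r+1))$.

For $r<n/2$,

$$T_r=I+\frac1{r+1}\begin{pmatrix}1/2&1\\-\lambda&-1/2\end{pmatrix}+O\Big(\frac1{(r+1)^2}+\frac1n\Big).$$

The displayed matrix is nilpotent at $\lambda=1/4$. For any $\epsilon>0$, there is therefore a fixed vector norm in which it has operator norm below $\epsilon$ for all large $n$. Consecutive products in this range are then $O_\epsilon(n^\epsilon)$.

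For $n/2\le r\le n-2$, the upper right entry of $T_r-I$ is $O(1/(n-r))$, and its other entries are $O(1/n)$. In the norm $|y^{(1)}|+\sqrt{\log n}\,|y^{(2)}|$,

$$\|T_r\|\le1+\frac{C}{(n-r)\sqrt{\log n}}+\frac{C\sqrt{\log n}}{n},$$

so consecutive products are $e^{O(\sqrt{\log n})}$.

All consecutive products thus have norm at most $n^{o(1)}$. So do their inverses, because they are $2\times2$ matrices of determinant one. Consequently,

$$n^{-o(1)}\le|y_r|\le n^{o(1)},\qquad \sum_ru_r^2\le n^{o(1)}. \tag{5}$$

**The three bounds.** Since $\phi_l(0)^2=1/\sum u_r^2$, the first bound follows from (4) and (5).

Let $u'$ and $y'$ correspond to $\lambda'=\lambda_{l+1}$. Telescoping the products gives $|y_r-y'_r|\le(\lambda'-\lambda)n^{o(1)}$. By orthogonality,

$$2\le\sum_r(u_r-u'_r)^2\le(\lambda'-\lambda)^2n^{o(1)},$$

which is the second bound.

Finally, choose $r\ge n/2$ minimizing $|u_r|$. Since $q_r=\sum_{s\ge r}(\lambda-V_s)u_s$, Cauchy–Schwarz gives $|y_r|^2\le C\sum_{s\ge n/2}u_s^2$. By (5), $\sum_{s\ge n/2}\phi_l(s)^2\ge n^{-o(1)}$. The identity $(r+s+1)H_{rs}=1$ yields

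$$\hat\psi_l(0)^2=\frac{2\sigma_l}{n}\sum_s\big(s+\tfrac12\big)\phi_l(s)^2\ \ge\ \sigma_l\sum_{s\ge n/2}\phi_l(s)^2 .$$

By Cauchy interlacing, $\sigma_l>0$ is nondecreasing in $n$. This proves the third bound. ∎

### A.6 Lemma 2: The eigenvalue determines the Fourier coefficients

**Lemma A.3.** *For fixed $l$ and $k$,*

$$\hat\psi_l(k)/\hat\psi_l(0)=f_k(\lambda_l)+O(n^{-1/7+o(1)}).$$

*Proof.* Let $\lambda=\lambda_l$ and $m_j=\langle\psi_l,x^j\rangle_n$. Since $Dx^j=-j(j+1)x^j+(j+1)(j+2)x^{j+2}$, the symmetry of $S$ and (1) give

$$m_{j+2}=\frac{\lambda+j(j+1)}{(j+1)(j+2)}\,m_j+O\Big(\frac{j+1}n\Big).$$

For large $n$ the factor lies in $[0,1]$. Hence, uniformly in $j$,

$$m_j=b_j\,m_{j\bmod2}+O(j^2/n). \tag{6}$$

We have $|jx^j-(j+1)x^{j+1}|\le Cx^{j/2}$ on $[0,1]$, and $\|x^{j/2}\|_n^2\le1/(j+1)$. Therefore $jm_j-(j+1)m_{j+1}=O(j^{-1/2})$. Taking an even $j\asymp n^{2/7}$ in (6), we obtain

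$$Am_0-Bm_1=O(j^{-1/2}+j^3/n)=O(n^{-1/7}).$$

As $B\ge1$, this says $m_1=\rho m_0+O(n^{-1/7})$. Using (6) again,

$$\hat\psi_l(k)=\sum_jm_j\frac{z_k^j}{j!}=m_0f_k(\lambda)+O(n^{-1/7}).$$

Divide by $m_0=\hat\psi_l(0)$ and apply Lemma A.2. ∎

### A.7 Lemma 3: The Fourier coefficients are algebraically independent

We use the transcendence of $\pi$ and the following case of **Siegel's theorem** [12]. If $\alpha_1,\dots,\alpha_p$ are algebraic numbers with distinct nonzero squares, then the Bessel values $J_0(\alpha_1),\dots,J_0(\alpha_p)$ are algebraically independent over $\overline{\mathbb Q}$.

**Lemma A.4.** *The functions $f_k$, $k\ne0$, are algebraically independent over $\mathbb C$.*

*Proof.* Suppose that $f_{\pm1},\dots,f_{\pm K}$ satisfy a polynomial relation. Taking sums and differences gives a nonzero polynomial $Q$, in two groups of $K$ variables, with

$$Q\big((X(\lambda,z_k))_{k=1}^K,\ (\rho(\lambda)Y(\lambda,z_k))_{k=1}^K\big)\equiv0 .$$

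**Specialization.** Let $Q_d$ be the nonzero homogeneous part of $Q$ of least degree $d$ in the second group. For even $N\ge2$, the point $\lambda=-N(N+1)$ is a zero of $A$ and not of $B$. Write $X_N(z)$ and $Y_N(z)$ for $X$ and $Y$ at this point. Dividing the relation by $\rho^d$ and evaluating there gives

$$Q_d\big((X_N(z_k))_k,(Y_N(z_k))_k\big)=0\qquad\text{for all even }N\ge2. \tag{7}$$

**Reduction to rational polynomials.** Let $P_N(x)=\sum_{j\text{ even}}a_jx^j$ be the Legendre polynomial. Its coefficients obey the recurrence in (3), so

$$X_N(z)=a_0^{-1}\sum_ja_j\frac{z^j}{j!}\in\mathbb Q[z],\qquad a_0=(-1)^{N/2}\frac{(N-1)!!}{N!!}.$$

We also have

$$\mu(s):=\sum_{j\text{ even}}\frac{a_j}{s-j}=\frac{(s+1)(s+3)\cdots(s+N-1)}{s(s-2)\cdots(s-N)} .$$

Indeed, the zeros express $\int_0^1x^{2m}P_N\,dx=0$ for $2m<N$, and the leading coefficient is $P_N(1)=1$. The product shows that $\mu(1)=1/a_0$ and that $\mu$ obeys the recurrence in (3). Hence $\mu(p)=b_p/a_0$ for odd $p\ge1$, and

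$$\frac{Y_N}{a_0}=\sum_ja_jW_j,\qquad W_j(z):=\sum_{p\ge0,\ p-j\text{ odd}}\frac{z^p}{p!\,(p-j)} .$$

Comparing coefficients, $zW_{j-1}-jW_j$ equals $\cosh z$ for odd $j$ and $\sinh z$ for even $j\ge2$. Iterating down to $W_0$ gives

$$\frac{Y_N(z)}{a_0^2}=W_0(z)X_N(z)+C_N(z)\cosh z+\widetilde C_N(z)\sinh z. \tag{8}$$

Here $C_N$ and $\widetilde C_N$ are the odd and even parts of the polynomial $\sum_p\gamma_pz^p\in\mathbb Q[z]$, where

$$\gamma_p=-\frac1{a_0}\sum_{j>p}a_j\frac{(j-p-1)!}{j!}=-\frac1{a_0\,p!}\int_0^1\frac{(1-x)^p}{x^{p+1}}\sum_{j>p}a_jx^j\,dx. \tag{9}$$

Now $\cosh z_k=1$ and $\sinh z_k=0$, and $W_0(z_k)$ does not depend on $N$. Set

$$Q^*(\xi,\eta)=Q_d\big(\xi,(\eta_k+W_0(z_k)\xi_k)_k\big).$$

This polynomial is nonzero and independent of $N$. By (7), (8) and the homogeneity of $Q_d$,

$$Q^*\big((X_N(z_k))_k,(C_N(z_k))_k\big)=0\qquad\text{for all even }N\ge2. \tag{10}$$

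**Scaling limit.** All limits of power series below are coefficientwise. For fixed $j$, (3) gives $b_j\sim(-N^2)^{\lfloor j/2\rfloor}/j!$ as $N\to\infty$. Also $a_0^2\sim2/(\pi N)$. Thus

$$X_N(z/N)\to X_\infty(z),\qquad Y_N(z/N)/a_0^2\to\tfrac\pi2Y_\infty(z),$$

where

$$X_\infty(z)\pm iY_\infty(z)=\sum_{j\ge0}\frac{(\pm iz)^j}{j!^2}. \tag{11}$$

Fix $p$. Since $|P_N|\le1$ on $[-1,1]$, Bernstein's inequality gives $P_N^{(r)}=O_r(N^r)$ on $[0,1/2]$. The sum inside the integral (9) is therefore $O((Nx)^{p+1})$ for $x\le1/N$, and $O((Nx)^p)$ for $1/N\le x\le1$. It follows that $\gamma_p=O(N^{p+1/2}\log N)$.

Each coefficient of $C_N(z/N)$ and $\widetilde C_N(z/N)$ is thus $O(N^{1/2}\log N)$. Each coefficient of $W_0(z/N)$, $\sinh(z/N)$ and $\cosh(z/N)-1$ is $O(1/N)$. So (8) gives

$$C_N(z/N)\to\tfrac\pi2Y_\infty(z).$$

**Transcendence.** Let $Z_1,\dots,Z_h$ be the monomials occurring in $Q^*$. For even $N_1,\dots,N_h\ge2$, define

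$$\Phi(t)=\det\Big[Z_b\big((X_{N_a}(kt))_k,(C_{N_a}(kt))_k\big)\Big]_{a,b=1}^h\in\mathbb Q[t].$$

By (10), $\Phi(-2\pi i)=0$. Since $\pi$ is transcendental, $\Phi$ is the zero polynomial.

Given $s_1,\dots,s_h>0$, let $T\to\infty$ and choose the $N_a$ with $N_a/T\to s_a$. The coefficientwise limit of $\Phi(t/T)\equiv0$ is an entire function of $t$. Evaluating it at $t=1$ gives

$$\det\Big[Z_b\big((X_\infty(ks_a))_k,(\tfrac\pi2Y_\infty(ks_a))_k\big)\Big]_{a,b}=0 .$$

As the $s_a$ are arbitrary, these $h$ monomials are linearly dependent functions of $s$. So the $2K$ functions $X_\infty(ks)$ and $Y_\infty(ks)$ are algebraically dependent.

Put $s=u^2$. By (11), the functions $J_0(\alpha u)$ with $\alpha^2=\pm4ik$, $1\le k\le K$, are algebraically dependent. Their Taylor coefficients lie in $\mathbb Q(i)$, so by linear algebra there is a nonzero relation over $\mathbb Q(i)$. Setting $u=1$ contradicts Siegel's theorem. ∎

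### A.8 Lemma 4: One-sided sampling preserves independence

This is a quantitative form of a standard fact about Chebyshev systems.

**Lemma A.5.** *Let $F_1,\dots,F_R$ be linearly independent functions analytic near $0$. There are $c,\delta>0$ and $\nu\ge0$ such that, whenever $0<t_1<\dots<t_R<\delta$,*

$$|\det[F_a(t_l)]|\ge c\,t_1^{\nu}\prod_{l<l'}(t_{l'}-t_l).$$

*Proof.* After a fixed invertible change of basis,

$$F_a(t)=t^{d_a}+\sum_{j>d_a}c_{aj}t^j,\qquad d_1<\dots<d_R,\qquad |c_{aj}|\le C^{j-d_a}.$$

Write $\mathcal A_e=\det[t_l^{e_a}]$, $|e|=\sum_a e_a$ and $\Sigma=\sum_lt_l$. For strictly increasing $e$, $\mathcal A_e$ is the Vandermonde product times a Schur polynomial. That polynomial is nonzero, homogeneous, and has nonnegative integer coefficients. In particular, $\mathcal A_e>0$.

The product $\Sigma\mathcal A_e$ is the sum of the $R$ determinants obtained by raising one exponent by one. All of them are nonnegative, so each is at most $\Sigma\mathcal A_e$.

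Now suppose $e_a\ge d_a$ for all $a$. If $e$ has a repeated entry, then $\mathcal A_e=0$. Otherwise its increasing rearrangement still dominates $d$, and is reached from $d$ by unit steps, raising the last exponent first. Hence $|\mathcal A_e|\le\Sigma^{|e|-|d|}\mathcal A_d$.

Expanding by multilinearity and summing the geometric series gives $\det[F_a(t_l)]=\mathcal A_d\,(1+O(\Sigma))$. The claim follows with $\nu=|d|-\binom R2$. ∎

*Proof of Theorem A.1.* Choose a representative $k$ of each orbit, and set

$$F_k(t)=\prod_{m=1}^Mf_{k_m}(\tfrac14+t).$$

Distinct orbits give distinct monomials in the $f_j$ with $j\ne0$. By Lemma A.4, the $R$ functions $F_k$ are linearly independent.

Put $t_l=\lambda_l-1/4$ for $l\le R$. Lemmas A.2 and A.5 give $|\det[F_k(t_l)]|\ge n^{-o(1)}$. By Lemma A.3,

$$\hat\psi_l(0)^{-M}\prod_m\hat\psi_l(k_m)=F_k(t_l)+O(n^{-1/7+o(1)}).$$

The $R\times R$ matrix on the left therefore has bounded entries and a determinant of modulus at least $n^{-o(1)}$. So the system $\hat\kappa_\theta|_\Lambda=\tau$ has a unique complex solution. Cramer's rule and Lemma A.2 bound it by $n^{o(1)}\|\tau\|_\infty$. Since $\tau(-k)=\overline{\tau(k)}$, the conjugate $\bar\theta$ is also a solution, so $\theta$ is real.

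The admissible targets thus form a real space of dimension $R$, which fewer than $R$ modes cannot span. ∎

## B Theory: Obstructions Beyond the Band

### B.1 Main theorem

Call a real distribution $G$ on $\mathbb T^M$ *regular* if it is smooth and not identically zero on $\mathbb T^M\setminus\{0\}$. Call it *isotropic* if it is rotation invariant and nonzero on some punctured ball $0<|x|<\delta\le1/2$.

**Theorem B.1 (Error floor).** *Let $M\ge2$ and $0<\beta<1$.*

*(a) If $G$ is regular or isotropic, and $w(k)\ge ce^{-|k|^\beta}$ for some $c>0$, then $\liminf_n\mathcal E_n(G,w)>0$.*

*(b) For such $G$, all sufficiently large $K$ and all $n>2K$, every tied layer with $\hat\kappa_\theta=\hat G$ on $|k|_\infty\le K$ has $\|\mathcal K_\theta\|_{2\to2}\ge e^{K^\beta}$.*

*(c) For every $G\in L^2(\mathbb T^M)$, we have $\mathcal E_n(G,1)\to\|G\|_{L^2}^2$.*

### B.2 Examples

The kernels of $(1-\Delta)^{-s}$ for $s>0$, of the mean-zero Poisson solver, and of $e^{t\Delta}$ for $t>0$ are regular. The wave kernel $\cos(t\sqrt{-\Delta})$ is isotropic for $0<t<1/2$.

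### B.3 Proof idea

Let $S_m$ and $D_m$ act on the $m$th coordinate. A tied mode has the same eigenvalue on every axis, so

$$(S_1-S_2)\kappa_\theta=0. \tag{12}$$

The continuum version of (12) is a wave equation. We show that the target violates it, and detect the violation with a smooth test function.

### B.4 Lemma 5: The targets violate the wave equation

**Lemma B.2.** *If $G$ is regular or isotropic, then $(D_1-D_2)G\ne0$ as a distribution on $(0,1)^M$.*

*Proof.* Suppose that $D_1G=D_2G$ on the open cube.

**Regular case.** Fix any remaining coordinates in $(0,1)$, and call the slice $u(x,y)$. For $0<y<1$, periodicity lets us write

$$g_0=u(0,\cdot)=u(1,\cdot),\qquad g_1=u_x(0,\cdot)=u_x(1,\cdot).$$

The equation and its $x$-derivative at $x=0$ give $Dg_0=0$ and $Dg_1=-2g_1$. The equation at $x=1$ gives $Dg_0=2g_0+2g_1$. Hence $g_1=-g_0$, so $Dg_1=0$, and both functions vanish.

Substitute $x=\operatorname{sech}\xi$, $y=\operatorname{sech}\eta$ and $U=xyu$. Then

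$$U_{\xi\xi}+\coth\xi\;U_\xi=U_{\eta\eta}+\coth\eta\;U_\eta,\qquad U(0,\eta)=U_\xi(0,\eta)=0 .$$

For $0<\eta_0<\eta_1$ and $0\le\xi<(\eta_1-\eta_0)/2$, let

$$E(\xi)=\frac12\int_{\eta_0+\xi}^{\eta_1-\xi}(U_\xi^2+U_\eta^2)\,d\eta .$$

Differentiate and integrate by parts. The boundary terms are nonpositive, so

$$E'\le\int\big(-\coth\xi\;U_\xi^2+\coth\eta\;U_\xi U_\eta\big)\,d\eta\le\coth(\eta_0)\,E .$$

Since $E(0)=0$, Grönwall's inequality gives $U=0$ for $\xi<\eta$. Exchanging $x$ and $y$ gives the same for $\eta<\xi$. By continuity, $G$ vanishes away from the origin, a contradiction.

**Isotropic case.** Write $G=f(|x|^2)$ on the punctured ball, where $f$ is a distribution in one variable, and put $q=x_1^2+x_2^2$. Then

$$(D_2-D_1)G=(x_1^2-x_2^2)\Big[4(q-q^2+x_1^2x_2^2)f''+(6-10q)f'-2f\Big].$$

The bracket is a distribution in the radius that depends smoothly on the direction. It therefore vanishes for every direction in the positive orthant. A rotation in the $(x_1,x_2)$-plane changes only $x_1^2x_2^2$, so $f''=0$.

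Write $f=\alpha+\alpha'|x|^2$. The coefficient of $x_1^2$ in the bracket is $-12\alpha'$, and the constant term is $6\alpha'-2\alpha$. Thus $f=0$, a contradiction. ∎

### B.5 Lemma 6: No mode keeps a fixed frequency

**Lemma B.3.** *For each $k\in\mathbb Z$, we have $\max_{l\le n}|\hat\psi_l(k)|\to0$.*

*Proof.* Otherwise $|\hat\psi_l(k)|\ge c>0$ along a subsequence, with $l=l(n)$. By (1), $c\lambda_l\le\|Se_k\|_n=O(1)$. Pass to a further subsequence on which $\lambda_l\to\lambda$ and the step functions $\psi_l$ converge weakly in $L^2(0,1)$ to some $\psi$. Then $\psi\ne0$, and $\lambda\ge1/4$ by (4). Testing against smooth compactly supported functions and using (1) gives $D\psi=\lambda\psi$.

At the regular singular point $0$, the Frobenius exponents of this equation are $-\frac12\pm i\sqrt{\lambda-1/4}$, with a logarithmic solution when they coincide. No nonzero solution is square integrable near $0$, a contradiction. ∎

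*Proof of Theorem B.1.* **(a)** Fix $\gamma\in(\beta,1)$. Gevrey test functions of order $1/\gamma$ are dense in $C_c^\infty((0,1)^M)$. By Lemma B.2, we can choose a real one, $\chi$, such that $h=(D_1-D_2)\chi$ satisfies $\langle G,h\rangle\ne0$.

For a continuous variable $x$, write $S=-\delta^+\,x^2(1-x^2)\,\delta^-+2x(x+1/n)$, where $\delta^\pm$ are the forward and backward difference quotients with step $1/n$. Put $h_n=(S_1-S_2)\chi$. For large $n$, these functions are supported in a fixed compact subset of the cube, and they converge uniformly to $h$.

Difference quotients are averages of derivatives, so $|\partial^\alpha h_n|\le C^{|\alpha|+1}(\alpha!)^{1/\gamma}$ uniformly in $n$. The Fourier coefficients of $h_n$ therefore decay like $e^{-c_1|k|^\gamma}$. Summing aliases, its grid coefficients satisfy

$$|\hat h_n(k)|\le Ce^{-c_2|k|^\gamma}\quad(k\in\Omega_n),\qquad \hat h_n(k)\to\hat h(k).$$

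By (12), $\langle\kappa_\theta,h_n\rangle_n=0$ for every $\theta$. Parseval's identity and Cauchy–Schwarz give

$$\Big|\sum_{k\in\Omega_n}\hat G(k)\overline{\hat h_n(k)}\Big|^2\le\mathcal E_n(G,w)\sum_{k\in\Omega_n}\frac{|\hat h_n(k)|^2}{w(k)} .$$

Since $\hat G$ grows at most polynomially, the left side tends to $|\langle G,h\rangle|^2>0$. The last sum is bounded because $\gamma>\beta$.

**(b)** Apply (a) with $w(k)=e^{-|k|^{\beta'}}$, where $\beta<\beta'<1$. For large $K$ and $n>2K$,

$$0<c_3\le2\sum_{|k|_\infty>K}\big(\|\mathcal K_\theta\|_{2\to2}^2+|\hat G(k)|^2\big)e^{-|k|^{\beta'}}\le\big(\|\mathcal K_\theta\|_{2\to2}^2+1\big)\,e^{-K^{\beta'}/2}.$$

The claim follows because $\beta'>\beta$.

**(c)** Let $\Pi_n$ be the orthogonal projection onto the complex span of all tied modes. We have $|\hat\psi_l|\le1$ and $\sum_l|\hat\psi_l(k_2)|^2=1$. So, by Lemma B.3, for each fixed $k$,

$$\|\Pi_ne_k\|_n^2=\sum_l\prod_m|\hat\psi_l(k_m)|^2\le\max_l|\hat\psi_l(k_1)|^2\to0 .$$

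Let $G_n=\sum_{k\in\Omega_n}\hat G(k)e_k$. Its Fourier tails are small uniformly in $n$, so $\|\Pi_nG_n\|_n\to0$. Finally,

$$\|G_n\|_n^2-\|\Pi_nG_n\|_n^2\le\mathcal E_n(G,1)\le\|G_n\|_n^2,$$

and $\|G_n\|_n\to\|G\|_{L^2}$. ∎

**Remark (Residual connections).** The functions $h_n$ vanish near the origin. Parts (a) and (b) therefore still hold if the layer is augmented by a multiple of the identity, or by any learned stencil of bounded radius.
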